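# Choosing Which Records to Pair: The Exact Limit of Semi-paired Testing for a Weak Gaussian Association

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-paired association tests supplement paired observations with records in which one modality is missing. We determine what those records are worth when the data have no low-dimensional structure, but the analyst may choose sequentially which records to complete. We consider two standard Gaussian vectors in $\mathbb R^d$ with one canonical correlation of known size $\rho$ and unknown directions. We let $d\to\infty$ with $\theta=n\rho^2/d$ fixed. Here $n$, the final number of pairs, is polynomial in $d$ and at least a large fixed power of $d$.

Random pairing has detection threshold $\theta=1$. Starting from no pairs, a pool of $nd^\gamma$ records of one modality lowers the threshold to exactly $\sqrt{1-e^{-1/(2\gamma)}}$. One such pool for each modality lowers it to exactly $1-e^{-1/(2\gamma)}$. Below the threshold, no design and no test has greater limiting worst-case power than the best test under random pairing. Above it, a polynomial-time design with $O(\log d)$ rounds gives an exact test whose power tends to one. With $o(\log d)$ rounds, the pools give no gain. We also find the threshold for unequal pools and for studies that already contain pairs.

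---

Medical archives hold many records with only one of two measurements of interest. Gong et al. [1] introduced the Semi-paired Association Test (SAT) to use such records when testing whether the measurements are associated. Their gain in power rests on two conditions: a modality has low-dimensional structure, and measurements are missing completely at random. They regard the first as necessary for their gain and leave more general missingness to future work. They also observe that hospitals decide which measurements to order. This raises the question of how much power unpaired data can supply when both the test and the pairing mechanism are optimized.

For random pairing, much is known. Locally optimal invariant tests with extra marginal observations go back to Eaton and Kariya [2]. Ramdas et al. [3] showed that order $d/\rho^2$ pairs are necessary. Du, Hu and Lepsveridze [4] recently identified the sharp threshold $n\rho^2=d$ when $n$ is proportional to $d$. Below such thresholds, log-likelihood ratios in spiked models are asymptotically normal [5, 6]. These results do not allow the analyst to select the observations.

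Selection has its own literature. Geneticists have long genotyped subjects with extreme phenotypes [7, 8]. Adaptive choice from a pool is the setting of active property testing [9], and adaptive choice of coordinates helps to detect sparse correlations [10]. Simchowitz, El Alaoui and Recht [11] showed that information about a planted direction grows at most geometrically under adaptive matrix-vector queries. That principle also underlies our result. To our knowledge, however, the threshold for detecting a canonical correlation by selection from a pool has not been determined.

We make two contributions. The first is a lower bound, for weak associations, that gives the exact limiting power available to all sequential designs. The second is a design that succeeds as soon as this bound ceases to hold.

## Results

### Theoretical Framework

Under the null hypothesis, $X$ and $Y$ are independent $\mathcal N(0,I_d)$ vectors. Under the alternative, they are jointly Gaussian with the same marginals and
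$$\mathbb E[XY^\top]=\rho\,uv^\top ,$$
where $u,v$ are unknown unit vectors. This is an instance of the factor model in Theorem 2 of [1], with linear kernels and full-dimensional factors.

The study begins with $n_0$ pairs, a pool of $N_1$ records showing only $X$, and a pool of $N_2$ records showing only $Y$. All records are independent. A *design* inspects both pools and completes $n-n_0$ records, one at a time. Each choice may be randomized and may depend on everything seen so far. A design has $k$ *rounds* if its choices form at most $k$ consecutive lists, each fixed before any record on it is completed.

As $d\to\infty$, we assume
$$\frac{n\rho^2}{d}=\theta,\qquad \frac{n_0\rho^2}{d}\to\theta_0<\min(\theta,1),\qquad n+N_i=n\,d^{\gamma_i+o(1)}, \tag{1}$$
with fixed $\gamma_1\ge\gamma_2\ge0$ and $\gamma_1>0$. An empty second pool has $\gamma_2=0$.

### The Detection Threshold

For $0\le\vartheta<1$, define
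$$\lambda(\vartheta)=\begin{cases}\dfrac{\gamma_1\gamma_2}{2\sqrt{\gamma_1\gamma_2}-\vartheta(\gamma_1+\gamma_2)},&\vartheta<\sqrt{\gamma_2/\gamma_1},\\[3mm] \dfrac{\gamma_1\vartheta}{1-\vartheta^2},&\text{otherwise.}\end{cases}$$
Let $\theta_*\in(\theta_0,1)$ be the unique solution of
$$\int_{\theta_0}^{\theta_*}\lambda(\vartheta)\,d\vartheta=\frac14 . \tag{2}$$
Suppose that $d^{C_0}\le n\le d^{O(1)}$, where $C_0$ is a sufficiently large absolute constant. Theorems 1 and 2 show that the best worst-case power at level $\alpha$, over all designs and tests, converges to
$$\begin{cases}\Phi\Big(\sqrt{-\tfrac12\log(1-\theta^2)}-z_\alpha\Big),&\theta<\theta_*,\\ 1,&\theta>\theta_*.\end{cases} \tag{3}$$
Here $\Phi$ is the normal distribution function and $\Phi(z_\alpha)=1-\alpha$. Random pairing attains the first line.

Table 1: Thresholds for $n\rho^2/d$ in this regime, with $\theta_0=0$.

| Design | Threshold | $\gamma=1$ |
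|---|---|---|
| Random pairing, or any design with $o(\log d)$ rounds | $1$ | 1 |
| Sequential, one pool of size $nd^\gamma$ | $\sqrt{1-e^{-1/(2\gamma)}}$ | 0.627 |
| Sequential, two pools of size $nd^\gamma$ | $1-e^{-1/(2\gamma)}$ | 0.393 |

The benefit arrives all at once. With two pools, $\gamma=1$ and $\alpha=0.05$, the limiting power jumps from about $0.09$ to $1$ at $\theta_*$. If a study already has pairs, two equal pools reduce the additional pairs it needs to the fraction $1-e^{-1/(2\gamma)}$ of what random completion would need.

## Discussion

Low-dimensional structure is not needed for unpaired data to improve power, provided that they guide the pairing. In our model they carry no information about the hypothesis, and their whole value lies in the choices they offer. That value is limited: reducing the number of pairs by a large fixed factor $k$ takes $\gamma\approx k/2$ with two pools and $\gamma\approx k^2/2$ with one.

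Feedback is also essential in this regime. Selecting extreme records in one round, or in any bounded number of rounds, leaves the limiting minimax power unchanged. The lower bound applies to every test, including SAT, and to every model that contains ours.

We prove the lower bound only for $n\ge d^{C_0}$, that is, for weak associations. The construction needs only $n\ge d\log d$, and we do not know whether it is optimal throughout that range. It uses $\rho$ and the known marginals. We do not treat $\theta=\theta_*$. Several error terms decay only logarithmically, so Table 1 should not be read as a finite-sample prediction.

## Method

### Bounding All Designs

Put the uniform prior on $(u,v)$. For any design, the posterior of $\sqrt d\,(u,v)$ can be written as a Gaussian law $\mathcal N(0,C_t)$ conditioned on a product of spheres. We follow $C_t$ under the null hypothesis.

While $\|C_t\|$ stays polynomially below $\sqrt d$, the traces that determine the likelihood ratio behave as they do under random pairing. Selection can enlarge a few eigenvalues, but only to about $d^{2\int\lambda}$. Comparing this with $\sqrt d$ gives (2).

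Gaussian tilting of spherical integrals is classical; see [12]. Following a posterior covariance by martingale estimates is an idea from stochastic localization [13].

**Theorem 1 (Informal).** *Under (1), with $d^{C_0}\le n\le d^{O(1)}$, no design improves on the limiting minimax power of random pairing when $\theta<\theta_*$. For designs with $o(\log d)$ rounds, this holds for all $\theta<1$.*

### Attaining the Bound

Completing $X$-only records that are extreme in a direction $a$ yields a noisy multiple of $\langle a,u\rangle v$. Completing $Y$-only records gives the analogous information about $u$. Our design accumulates these estimates. It chooses the next directions by applying to them a resolvent of the cross-covariance matrix of the pairs collected so far. The resolvent improves the estimates even though the matrix has no outlying singular value.

**Theorem 2 (Informal).** *Under (1), with $n\ge d\log d$ and $\theta>\theta_*$, a design with $O(\log d)$ rounds and an exact chi-squared test have power tending to one.*

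Formal statements and proofs are in Sections S2 and S3.

# Supplementary Information

Throughout, $\ell=\log d$ and $\varepsilon=\rho^2/d=\theta/n$. The projections onto the two blocks of $\mathbb R^d\oplus\mathbb R^d$ are $P_1,P_2$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Constants in $\lesssim$ may depend on the fixed parameters, but not on the design.

## S1. The Rate $\lambda$

Set
$$S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B(\vartheta)=(I-\vartheta S)^{-1}=\frac1{1-\vartheta^2}\begin{pmatrix}1&\vartheta\\ \vartheta&1\end{pmatrix}.$$
Then $B'=BSB$. The function $\lambda$ and the entries of $B$ are continuous and increasing. For $\vartheta,\gamma_2>0$, direct minimization gives
$$\frac1{\lambda(\vartheta)}=\min_{\vartheta\le x\le1/\vartheta}\left\{\frac{x-\vartheta}{\gamma_1}+\frac{1/x-\vartheta}{\gamma_2}\right\}. \tag{4}$$

The next lemma controls arbitrary switching between the pools. It uses the extremal-norm construction of [14]. The underlying growth bound is an instance of the theory of planar positive systems [15], and we include a direct proof.

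**Lemma S1.** *Fix $0<\vartheta<1$ and $\gamma_2>0$. Put $M_1=\gamma_1Be_2e_1^\top$ and $M_2=\gamma_2Be_1e_2^\top$, with $B$ and $\lambda$ evaluated at $\vartheta$. There is a compact set $\Omega\subset[0,\infty)^2$ that contains $(1,1)$ and is mapped into itself by $e^{-\lambda t}e^{tM_i^\top}$ for all $t\ge0$ and $i=1,2$.*

*Proof.* Let $\dot r=M_{i(t)}r$ with $i(t)$ piecewise constant. Put $z=B^{-1}r$ and take $z(0)=(1,1)$. In mode 1 we have $\dot z=(0,\gamma_1r_1)$, and in mode 2 we have $\dot z=(\gamma_2r_2,0)$. Thus $z$ increases, and $x=r_2/r_1$ lies in $[\vartheta,1/\vartheta]$. Writing $z=R\,(y,1-y)$, we obtain
$$dt=\frac{dz_2}{\gamma_1r_1}+\frac{dz_1}{\gamma_2r_2}=\left(\frac{x-\vartheta}{\gamma_1}+\frac{1/x-\vartheta}{\gamma_2}\right)\frac{dR}{R}+H(y)\,dy,$$
where $H$ is continuous on $[0,1]$. The last term has a bounded antiderivative, so (4) gives $\log R(t)\le\lambda t+O(1)$.

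Since $r(0)$ is positive, every product $\Theta$ of the nonnegative matrices $e^{sM_i}$ with total duration $t$ has entries $O(e^{\lambda t})$. Let $\Omega$ be the closure of the set of vectors $e^{-\lambda t}\Theta^\top(1,1)^\top$. □

## S2. Proof of Theorem 1

**Theorem 1 (Formal).** *There is an absolute constant $C_0$ with the following property. Assume (1) and $d^{C_0}\le n\le d^{O(1)}$. Consider a sequence of designs such that either*

*(a) $\theta<\theta_*$, or*

*(b) $\theta<1$ and the number of rounds is $o(\log d)$.*

*Let $L$ be the likelihood ratio of all observed data, averaged over independent uniform $u,v$. Under the null hypothesis,*
$$\log L\xrightarrow{D}\mathcal N(-\sigma^2/2,\sigma^2),\qquad\sigma^2=-\tfrac12\log(1-\theta^2).$$
*Consequently, every test of asymptotic level $\alpha$ has worst-case power at most $\Phi(\sigma-z_\alpha)+o(1)$. Random completion attains this value.*

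We work under the null hypothesis. At step $t$, let $f_t\in\mathbb R^{2d}$ be the known half of the chosen record and $g_t$ the revealed half. Write $j_t$ for the block of $g_t$, and $P_f,P_g$ for the projections onto the blocks of $f_t,g_t$. Treat the initial pairs as a first round in which the $Y$ halves are revealed.

Let $\mathcal F_0$ contain all known halves and the design's randomization. Then $f_t$ is $\mathcal F_{t-1}$-measurable, and $g_t$ is conditionally $\mathcal N(0,P_g)$. Conditional expectation given $\mathcal F_{t-1}$ is written $\mathbb E_{t-1}$.

We write *poly* for a quantity that is $O(d^K)$ with $K$ absolute, and call $\rho^{1/2}\,\mathrm{poly}$ *negligible*. Only finitely many exponents $K$ occur. We choose $C_0$ so that all negligible terms are $O(d^{-10})$, and omit them from displays. Set $h=\ell^{-8}$.

### Step 1. Geometry of the pools

**Lemma S2.** *With probability tending to one, every known half has squared norm at most $2d$, and the following hold for all sets $I$ of known halves, with $G_I=\sum_{f\in I}ff^\top$.*

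*(i) $\|G_I-\sum_{f\in I}P_f\|_F\lesssim\ell(|I|+d^2)$.*

*(ii) If $\varepsilon|I|\le h$ and $I$ lies in pool $i$, then $\varepsilon\|G_I\|\le2\gamma_i\ell\,\varepsilon|I|+o(\ell h)$. For the initial pairs, this holds with $\gamma_i$ replaced by $0$.*

*Proof.* The norm bound follows from a chi-squared tail bound.

For (i), a symmetric $Q$ with $\|Q\|_F=1$ satisfies $\mathbb E\exp\{(f^\top Qf-\operatorname{tr}P_fQ)/4\}\le e^{1/8}$. Apply Chernoff's bound, with a union over a $1/2$-net of at most $5^{4d^2}$ such matrices and over the $d^{O(k)}$ sets of each size $k$.

For (ii), put $m=h/\varepsilon$ and $N=n+N_i$, taking $N=n$ for the initial pairs. Then $\log(N/m)=(\gamma_i+o(1))\ell$, and $\log\binom Nk\le k\log(N/m)+m$ for $k\le m$. A $k\times d$ standard Gaussian matrix has norm above $\sqrt k+\sqrt d+x$ with probability at most $e^{-x^2/2}$ [16]. Taking $x^2=2k\log(N/m)+4m$ gives
$$\|G_I\|^{1/2}\le\sqrt{2|I|\log(N/m)}+4\sqrt m$$
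for all these sets at once. Squaring proves (ii). □

We condition on this $\mathcal F_0$-measurable event. Call a matrix sequence *slow* if its norm is poly and its increments are $\rho\,\mathrm{poly}$. Cut an interval $I$ of steps into pieces of at most $d^2$ steps, freeze the slow sequences on each piece, and apply (i). This gives
$$\Big|\varepsilon\sum_{t\in I}(f_t^\top Q_tf_t-\operatorname{tr}P_fQ_t)\Big|\lesssim\ell\,\varepsilon|I|\max_t\|Q_t\|_F, \tag{5}$$
$$\Big\|\varepsilon\sum_{t\in I}Q_tf_tf_t^\top Q_t'\Big\|\lesssim\ell\,\varepsilon|I|\max_t\|Q_t\|\,\|Q_t'\|. \tag{6}$$
These bounds hold pathwise for all slow sequences, predictable or not. They also allow a different slow sequence for each value of $j_t$, since the two kinds of step can be treated separately.

### Step 2. A covariance process

Let
$$U_t=\frac{[f_t,\,g_t]}{\sqrt d},\qquad J=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}^{-1}-I .$$
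Starting from $A_0=I$, define
$$A_t=A_{t-1}+U_tJU_t^\top+\varepsilon a_tP_g,\qquad C_t=A_t^{-1}, \tag{7}$$
where, with $C=C_{t-1}$ and the step index suppressed,
$$a=\frac{f^\top Cf}{d}-1,\qquad b=\frac{g^\top Cg}{d}-1,\qquad c=\frac{f^\top Cg}{d}.$$
The last term of (7) defines a quadratic form that is constant on the product of spheres. Its purpose is to keep the block traces of $C_t$ close to $d$. We track
$$\tau_i=\frac{\operatorname{tr}(P_iC)}d-1,\qquad \phi_{ij}=\frac{\|P_iCP_j\|_F^2}{d}.$$

Fix $\kappa\in(0,1/4)$, to be chosen in Step 5. Let $T$ be the smaller of $n$ and the first time at which one of the following fails:
$$\|C_t\|\le d^{1/2-\kappa},\qquad|\tau|\le d^{-1/2},\qquad\operatorname{tr}C_t^2\le\frac{3d}{1-\theta}. \tag{8}$$
Put $\Lambda_t=\max(d^\kappa,\max_{s\le t}\|C_s\|)$.

We may assume $\|g_t\|^2\le2d$ for all $t$. Truncating at this level changes probabilities and conditional moments by exponentially small amounts. Up to time $T$, the increments of $A_t$ are then $\rho\,\mathrm{poly}$, so $C_t$ is positive definite and slow.

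We have
$$J^{-1}+U^\top CU=\begin{pmatrix}a&c-1/\rho\\c-1/\rho&b\end{pmatrix}.$$
Put $\Delta=(1-\rho c)^2-\rho^2ab$. By Woodbury's formula, the rank-two update in (7) multiplies $\det A$ by $\Delta/(1-\rho^2)$ and adds to $C$ the matrix
$$\frac{\rho}{d\Delta}\,C\big[(1-\rho c)(fg^\top+gf^\top)+\rho b\,ff^\top+\rho a\,gg^\top\big]C .$$
The last term of (7) adds $-\varepsilon aCP_gC+O(\rho^3\mathrm{poly})$. Since $\mathbb E_{t-1}b=\tau_{j_t}$ and $\mathbb E_{t-1}[cg]=P_gCf/d$, we obtain
$$C_t-C_{t-1}=\xi_t+\varepsilon\Psi_t+\text{(a centered term of size }\rho^2\mathrm{poly})+O(\rho^3\mathrm{poly}),$$
where
$$\xi_t=\sqrt{\varepsilon/d}\;C(fg^\top+gf^\top)C,\qquad \Psi_t=C\Big[\frac{ff^\top CP_g+P_gCff^\top}{d}+\tau_{j_t}ff^\top\Big]C .$$

We use the matrix Freedman inequality [17]. Let a $d_1\times d_2$ martingale $Z_t$ start at zero and have increments bounded by $R$. Let $v_t$ be the larger of the norms of its row and column predictable quadratic variations. Then
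$$\mathbb P(\exists t:\ \|Z_t\|\ge x,\ v_t\le v)\le(d_1+d_2)\exp\{-x^2/(2v+2Rx/3)\}.$$
Our martingales, stopped at $T$, have $R=\rho\,\mathrm{poly}$. A union over dyadic $v$ gives $\|Z_t\|\lesssim\ell\sqrt{v_t}$ for all $t$, up to a negligible term, with failure probability $e^{-\Omega(\ell^2)}$. Only polynomially many martingales occur below, so we assume this bound for all of them.

Because $n\rho^2=\theta d$, centered terms of size $\rho^2\mathrm{poly}$ and arbitrary terms of size $\rho^3\mathrm{poly}$ have negligible sums. For $s\le t\le T$ this yields a discrete Itô formula,
$$F(C_t)-F(C_s)=\sum_{s<k\le t}\Big\{F'(C_{k-1})[\xi_k+\varepsilon\Psi_k]+\tfrac12\mathbb E_{k-1}F''(C_{k-1})[\xi_k,\xi_k]\Big\}. \tag{9}$$
It holds for each polynomial map $F$ used below. These maps have degree at most three and $\mathcal F_s$-measurable coefficients of size poly.

We record three estimates for $I=(s,t]$, with $t\le T$ and $\Lambda=\Lambda_t$. By (5), (6) and (8), for slow $V,V'$,
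$$\varepsilon\sum_I\|Cf\|^2\lesssim\varepsilon|I|\,d,\qquad \Big\|\varepsilon\sum_IV^\top\Psi V'\Big\|\lesssim\ell d^{-\kappa}\Lambda\max\|V\|\,\|V'\|. \tag{10}$$
If $V,V'$ are also predictable, then
$$\Big\|\sum_IV^\top\xi V'\Big\|\lesssim\ell^2\sqrt{\varepsilon|I|/d}\,\big(\|CV\|\,\|CV'\|_F+\|CV\|_F\|CV'\|\big), \tag{11}$$
with each norm maximized over $I$. To see (11), consider the increment $\sqrt{\varepsilon/d}\,(V^\top Cf)(V'^\top Cg)^\top$. Its two conditional variances are at most
$$(\varepsilon/d)\|CV'\|_F^2\,V^\top Cff^\top CV\qquad\text{and}\qquad(\varepsilon/d)\|V^\top Cf\|^2\|CV'\|^2\,\mathrm{Id}.$$
Sum these using (6) and (5), respectively. The other half of $\xi$ is treated symmetrically.

### Step 3. Traces do not depend on the design

**Lemma S3.** *For $t\le T$,*
$$|\tau(t)|\lesssim\ell\Lambda_t/d,\qquad\phi(t)=B(\varepsilon t)+O(\ell d^{-\kappa}),\qquad\operatorname{tr}C_t^3\lesssim\ell d^{1-\kappa}\Lambda_t .$$

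*Proof.* Write $\Lambda=\Lambda_t$. For predictable symmetric $H$, the conditional variance of $\operatorname{tr}(H\xi)$ is at most $4(\varepsilon/d)\|H\|^2\Lambda^2\|Cf\|^2$. By (10), the corresponding martingale is $O(\ell\Lambda\max\|H\|)$. Also,
$$\|\Psi\|_1\le\|Cf\|^2(2\Lambda/d+|\tau|).$$
Applying (9) to $\tau_i$ therefore gives
$$|\tau(t)|\lesssim\frac{\ell\Lambda}d+\sum_{k\le t}\frac{\varepsilon\|C_{k-1}f_k\|^2}{d}\,|\tau(k-1)|.$$
The coefficients sum to $O(1)$, so Gronwall's inequality proves the first claim. It follows that
$$\Big|\sum\operatorname{tr}\big(H(\xi+\varepsilon\Psi)\big)\Big|\lesssim\ell\Lambda\max\|H\|. \tag{12}$$

Next apply (9) to $\phi_{ij}$. By (12), the first-order terms total $O(\ell\Lambda^2/d)$. The second-order term at step $k$ is
$$\frac\varepsilon d\big(\|P_iCf\|^2\phi_{j,j_k}+\|P_jCf\|^2\phi_{i,j_k}\big)+\frac{2\varepsilon}{d^2}f^\top CP_iCP_gCP_jCf .$$
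By (10), the last part totals $O(\Lambda^2/d)$. By (5), the first part can be replaced by $\varepsilon(\phi S\phi)_{ij}$, with total error $O(\ell\Lambda/\sqrt d)$. Hence
$$\phi(t)=I+\varepsilon\sum_{k<t}\phi(k)S\phi(k)+O(\ell d^{-\kappa}).$$
The matrix $\phi$ is bounded by (8), and $B'=BSB$. Gronwall's inequality proves the second claim.

For $\operatorname{tr}C^3$, the first-order terms total $O(\ell\Lambda^3)$. The second-order term is
$$3\,\mathbb E_{k-1}\operatorname{tr}(C\xi^2)\le\frac{6\varepsilon}d\big(f^\top C^3f\,\operatorname{tr}C^2+\|Cf\|^2\operatorname{tr}C^3\big).$$
By (5),
$$\operatorname{tr}C_t^3\lesssim d+\ell\Lambda^2\sqrt d+\varepsilon\sum_{k<t}\operatorname{tr}C_k^3 .$$
Apply Gronwall's inequality and use $d^\kappa\le\Lambda\lesssim d^{1/2-\kappa}$. □

In particular, only the first condition in (8) can fail at $T$.

### Step 4. Growth of the largest eigenvalue

Define
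$$r(w)=(\|P_1w\|^2,\|P_2w\|^2),\qquad\mathcal E(C)=\{C^{1/2}z:\|z\|\le1\}.$$
For $\omega\in[0,\infty)^2$ and $D=\omega_1P_1+\omega_2P_2$, put
$$\mu_\omega(C)=\|D^{1/2}CD^{1/2}\|=\max_{w\in\mathcal E(C)}\omega^\top r(w).$$

**Lemma S4.** *Let $I=(s,t]$, with $t\le T$ and $\varepsilon|I|\le h$, and put $\Lambda=\Lambda_s$. Then $\|C_k-C_s\|\lesssim\ell^{-2}\Lambda$ for $k\in I$.*

*Suppose also that $\omega$ lies in a fixed bounded set and $\mu_\omega(C_t)\gtrsim\Lambda$. Then some $w\in\mathcal E(C_s)$ satisfies*
$$\mu_\omega(C_t)\le\omega^\top r(w)+(1+o(1))\,\varepsilon\sum_{k\in I}\big(B(\varepsilon t)\omega\big)_{j_k}\langle f_k,w\rangle^2+O(h\Lambda). \tag{13}$$

*Proof.* Use (9)–(11) with $V$ and $V'$ the identity. This gives $\|C_k-C_s\|\lesssim\ell^2\sqrt h\,\Lambda_t=\ell^{-2}\Lambda_t$. Hence $\Lambda_t\le2\Lambda$, and the first claim follows.

For (13), it suffices to treat $\omega$ on a grid of mesh $1/d$, because rounding changes both sides by $O(\Lambda/d)$. Put
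$$K=D^{1/2}C_sD^{1/2},\qquad R_k=D^{1/2}(C_k-C_s)D^{1/2},\qquad R=R_t .$$
Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalues at least $\Lambda/\ell$. Lemma S3 gives
$$\Lambda^2\operatorname{rank}\Pi\lesssim\ell^4d^{1-\kappa}.$$
Thus (10) and (11) imply
$$\|\Pi R\Pi\|\lesssim\ell^4d^{-\kappa/2}\Lambda=o(h\Lambda). \tag{14}$$

Now apply (9) to the matrix $\Pi R_k^2\Pi$. Its first-order terms are covered by (10) and (11), with $V=D^{1/2}R_{k-1}\Pi$ and $V'=D^{1/2}\Pi$. Both have rank at most $\operatorname{rank}\Pi$, so these terms have norm $O(\ell^4d^{-\kappa/2}\Lambda^2)$.

For every unit $e$ in the range of $\Pi$, write $y_k=C_{k-1}D^{1/2}e$. Computing the second-order terms gives
$$\|Re\|^2=\varepsilon\sum_{k\in I}\Big\{(\phi\omega)_{j_k}\langle f,y_k\rangle^2+\frac{f^\top CDCf}{d}\|P_gy_k\|^2+\frac2d\langle f,y_k\rangle f^\top CDCP_gy_k\Big\}+o(h\Lambda^2).$$
The second term totals $O(h\Lambda^2)$ by (10). The third totals $O(\ell h\Lambda^4/d)$ by (6).

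In the first term, Lemma S3 bounds $\phi\omega$ entrywise by $B(\varepsilon t)\omega+O(\ell d^{-\kappa})$. By (6) and the first claim, replacing $y_k$ by $y=C_sD^{1/2}e$ costs $O(h\Lambda^2/\ell)$. Therefore
$$\|Re\|^2\le\varepsilon\sum_{k\in I}\big(B(\varepsilon t)\omega\big)_{j_k}\langle f_k,y\rangle^2+O(h\Lambda^2). \tag{15}$$

Let $\mu'=\mu_\omega(C_t)$ be the top eigenvalue of $K+R$. Its eigenvector lies in the span of unit vectors $e\in\operatorname{ran}\Pi$ and $e'\in\ker\Pi$. Put $\mu=e^\top Ke$. Compressing $K+R$ to this plane gives
$$(\mu'-\mu-e^\top Re)\big(\mu'-e'^\top(K+R)e'\big)=(e'^\top Re)^2\le\|Re\|^2 .$$
The second factor is $(1-o(1))\mu'$, and $\mu\le(1+o(1))\mu'$. Finally, $w=y/\sqrt\mu$ lies in $\mathcal E(C_s)$ and satisfies $\omega^\top r(w)=\|Ke\|^2/\mu\ge\mu$. Combining these facts with (14) and (15) proves (13). □

### Step 5. The conditions (8) hold up to time $n$

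We divide the steps into deterministic blocks with $h/2\le\varepsilon|I|\le h$, and truncate the block that contains $T$.

*Case (a).* If $\gamma_2=0$, replace it by a small positive number. This preserves Lemma S2 and, by continuity, the inequality $\theta<\theta_*$. Choose $\kappa$ and a fixed partition $\theta_0=\vartheta_0<\dots<\vartheta_{k_0}=\theta$ such that
$$\Sigma:=\sum_k\lambda(\vartheta_k)(\vartheta_k-\vartheta_{k-1})<\tfrac14-\kappa .$$
Phase $k$ ends at step $\lfloor\vartheta_k/\varepsilon\rfloor$, and phase 1 includes the initial pairs. Choose the blocks so that each lies within a phase.

In phase $k$, take $\Omega,M_1,M_2$ from Lemma S1 at $\vartheta_k$, and put $\nu(C)=\max_{\omega\in\Omega}\mu_\omega(C)$. Then $\nu(C)\asymp\|C\|$. Let $\nu^*$ be the maximum of $\Lambda$ at the start of the phase and the values of $\nu$ at the block endpoints reached so far in the phase. The first claim of Lemma S4 gives $\nu^*\asymp\Lambda$.

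Suppose that a block $(s,t]$ increases $\nu^*$. Then (13) applies to the maximizing $\omega$. Let $h_i$ be $\varepsilon$ times the number of records that the block takes from pool $i$. Lemma S2(ii), $\|w\|^2\le\Lambda$ and Lemma S1 give
$$\begin{aligned}\nu(C_t)&\le\omega^\top(I+2\ell h_1M_1+2\ell h_2M_2)\,r(w)+o(\ell h\Lambda)\\&\le\omega^\top e^{2\ell h_1M_1}e^{2\ell h_2M_2}\,r(w)+o(\ell h\Lambda)\\&\le\exp\{2\ell\lambda(\vartheta_k)(h_1+h_2)+o(\ell h)\}\,\nu^* .\end{aligned}$$
There are $O(1/h)$ blocks, and each change of phase costs a constant factor. Hence
$$\Lambda_T\le d^{\kappa+2\Sigma+o(1)}=o(d^{1/2-\kappa}).$$
So $T=n$, and (8) holds at $n$.

*Case (b).* Take $\kappa=1/8$ and $\omega=(1,1)$. Suppose that a block $I=(s,t]$ lies in a round that starts at time $s_0$. Then $G_I$ is known at $s_0$. Let $\Pi_I$ project onto the eigenvectors of $\varepsilon G_I$ with eigenvalues above $2h$. Lemma S2(i) gives
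$$\operatorname{rank}\Pi_I\lesssim\ell^2,\qquad\varepsilon G_I\preceq2h\,\mathrm{Id}+O(\ell h)\Pi_I .$$

For each deterministic pair $(s_0,I)$, set $\Pi_I=0$ unless a round starts at $s_0$ and contains $I$. This makes $\Pi_I$ measurable at time $s_0$, so (10) and (11) apply on $(s_0,s]$. They give
$$\|\Pi_I(C_s-C_{s_0})\Pi_I\|\lesssim\ell^3d^{-\kappa}\Lambda_s .$$
For $w\in\mathcal E(C_s)$ we have $\|\Pi_Iw\|^2\le\|\Pi_IC_s\Pi_I\|$. Therefore
$$\varepsilon\,w^\top G_Iw\lesssim h\Lambda_s+\ell h\Lambda_{s_0}.$$

By (13), each such block increases the running maximum $\nu^*\asymp\Lambda$, now formed with $\nu(C)=\|C\|$ within the round, by $O(h\nu^*+\ell h\Lambda_{s_0})$. The partial blocks at the two ends of a round cost a constant factor. By Gronwall's inequality, a round of $m$ steps therefore multiplies $\Lambda$ by $O(1+\ell\varepsilon m)$.

For $k=o(\ell)$ rounds, the arithmetic-geometric mean inequality bounds the total factor by $[O(1+\ell/k)]^k=d^{o(1)}$. Again $T=n$, and (8) holds at $n$.

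### Step 6. The likelihood ratio

The law of the known halves and the design's selection rule are the same under both hypotheses. For $w=\sqrt d\,(u,v)$, the likelihood ratio is therefore
$$\prod_t(1-\rho^2)^{-1/2}\exp(-w^\top U_tJU_t^\top w/2).$$
Let $p_C$ be the density of $r(w)$ when $w\sim\mathcal N(0,C)$. Conditioning $\mathcal N(0,I)$ on $r(w)=(d,d)$ gives the uniform prior. Hence, by (7),
$$L=(1-\rho^2)^{-n/2}\,e^{\rho^2\sum_ta_t/2}\,(\det A_n)^{-1/2}\,\frac{p_{C_n}(d,d)}{p_I(d,d)} .$$

By Step 2, the increment of $\log\det A_t$ is
$$-\log(1-\rho^2)-2\rho c-\rho^2c^2-\rho^2ab+\rho^2a(1+\tau_{j_t})+O(\rho^3\mathrm{poly}).$$
The terms $\rho^2a(b-\tau_{j_t})$ and $\rho^2(c^2-\mathbb E_{t-1}c^2)$ are centered and have negligible sums. Thus
$$\log L=\sum_t\rho c_t+\frac12\sum_t\rho^2\,\mathbb E_{t-1}c_t^2+\log\frac{p_{C_n}(d,d)}{p_I(d,d)} . \tag{16}$$
By (5) and Lemma S3,
$$\sum_t\rho^2\,\mathbb E_{t-1}c_t^2=\frac\varepsilon d\sum_t\|P_gCf\|^2\longrightarrow\int_0^\theta B_{12}(\vartheta)\,d\vartheta=\sigma^2 .$$
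The increments $\rho c_t$ are conditionally Gaussian with uniformly small variances. By the martingale central limit theorem, their sum converges to $\mathcal N(0,\sigma^2)$.

It remains to evaluate the density ratio. Under $\mathcal N(0,C_n)$, the characteristic function of $(r(w)-\mathbb Er(w))/\sqrt d$ at $y\in\mathbb R^2$ is
$$\prod_ke^{-\mathrm i\mu_k}(1-2\mathrm i\mu_k)^{-1/2},$$
where the $\mu_k$ are the eigenvalues of $C_n^{1/2}(y_1P_1+y_2P_2)C_n^{1/2}/\sqrt d$. We have $\sum\mu_k^2=y^\top\phi y\ge|y|^2/3$ and $\max|\mu_k|\le d^{-\kappa}|y|$. So the characteristic function tends to $\exp(-y^\top B(\theta)y)$.

For large $d$, every $\mu_k^2$ is at most $|y|^2/24$. Concavity of the logarithm then bounds the modulus by
$$\prod_k(1+4\mu_k^2)^{-1/4}\le(1+|y|^2/6)^{-2},$$
which is integrable. By Fourier inversion, the densities converge uniformly to that of $\mathcal N(0,2B(\theta))$. The same argument applies to $C=I$, with limit $\mathcal N(0,2I)$.

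Moreover, $\mathbb Er(w)-(d,d)=d\tau=o(\sqrt d)$ by Lemma S3. The density ratio therefore tends to $\det B(\theta)^{-1/2}=e^{-\sigma^2}$. Substitution in (16) proves the limit law.

By Le Cam's first and third lemmas, the level-$\alpha$ Neyman–Pearson test has average power tending to $\Phi(\sigma-z_\alpha)$. This bounds the worst-case power of every test of that asymptotic level. Under random completion, $L$ is invariant under separate rotations of the two modalities, so this test has the same power at every $(u,v)$. □

## S3. Proof of Theorem 2

**Theorem 2 (Formal).** *Assume (1), $n\ge d\log d$ and $\theta>\theta_*$. For each $\alpha\in(0,1)$, there are a design with $O(\log d)$ rounds and a test of exact level $\alpha$ whose power tends to one uniformly in $(u,v)$. Both use the parameters in (1) and a number of arithmetic operations polynomial in the size of the data.*

### Step 1. The design

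By using fewer records, we may assume $\theta<1$. Multiply $\gamma_1,\gamma_2$ by a factor slightly below one, keeping $\theta>\theta_*$. Each pool with $\gamma_i>0$ then has at least $nd^{\gamma_i+c}$ records, for some $c>0$.

By (2), we can fix $\theta_0<\vartheta_0<\dots<\vartheta_{k_0}<\theta$ and $\delta>0$ such that
$$\beta:=\sum_k\frac{\vartheta_k-\vartheta_{k-1}}{\delta}\log\big(1+2\delta\lambda(\vartheta_{k-1})\big)\in(\tfrac12,1). \tag{17}$$

In phase $k$, put $\vartheta=\vartheta_{k-1}$, $B=B(\vartheta)$ and $\lambda=\lambda(\vartheta)$. Let $x$ be the minimizer in (4), with $x=1/\vartheta$ if $\gamma_2=0$. Define
$$p_1=\frac{\lambda(x-\vartheta)}{\gamma_1},\qquad p_2=1-p_1,\qquad H=\begin{pmatrix}0&p_2\gamma_2\\p_1\gamma_1&0\end{pmatrix}B .$$
The nonnegative vector $(1-\vartheta x,\,x-\vartheta)$ is an eigenvector of $H$ with eigenvalue $\lambda$. This eigenvalue also has a strictly positive left eigenvector. If $p_2>0$, that follows from the Perron–Frobenius theorem. If $p_2=0$, take $(1,\vartheta)$.

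To *select from pool $i$ along a unit vector $a$*, scan previously unexamined records and complete those whose projection on $a$ is at least $t_i=\sqrt{2\gamma_i\ell}$. The acceptance probability is $d^{-\gamma_i+o(1)}$, so the pools suffice with probability tending to one.

To *restore* a selected record, replace that projection by an independent standard normal number, leaving the revealed half unchanged.

The design maintains $z=(z_1,z_2)\in\mathbb R^{2d}$ and a deterministic $q\in[0,\infty)^2$. Integer rounding affects none of the estimates and is suppressed.

1. **Start.** Complete random records from pool 1 until there are $\vartheta_0/\varepsilon$ pairs. These form the first batch.

2. **Seed.** Select $b_0=n/\sqrt\ell$ records from pool 1 along a uniformly random direction. Let $z_2$ be the sum of their revealed halves divided by $\sqrt{b_0}$. Set $z_1=0$ and $q=(0,1)$.

3. **Phases.** At the start of phase $k$, let $G$ be the sum of the centered cross-product matrices $\sum(x-\bar x)(y-\bar y)^\top$ of all earlier batches except the seed, using restored records. Put
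$$\mathcal G=\frac\rho d\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad C=\big((1+\vartheta)I-\mathcal G\big)^{-1}.$$
Run $(\vartheta_k-\vartheta_{k-1})\ell/\delta$ rounds. In each round, do the following for $i=1,2$, using the values of $z$ and $q$ from the start of the round.
   - Select a batch of $b_i=p_i\delta/(\varepsilon\ell)$ records from pool $i$ along $a_i=P_iCz/\|P_iCz\|$.
   - Add $t_i\sqrt{\varepsilon(Bq)_i}$ times the sum of their revealed halves to $z_{3-i}$.
   - Add $\varepsilon b_it_i^2(Bq)_i$ to $q_{3-i}$.

4. **Test.** Take the index $i$ with the larger final $q_i$. Reject if $\|z_i\|^2/q_i$ exceeds the $1-\alpha$ quantile of $\chi^2_d$.

If a pool runs out, or an inverse or direction is undefined, complete arbitrary uncompleted records from that pool instead. The design has $O(\ell)$ rounds and uses $\vartheta_{k_0}/\varepsilon+o(n)<n$ pairs. The remaining budget is not needed.

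Under the null hypothesis, the revealed halves are independent standard Gaussian vectors, however the records were selected. Their weights are deterministic. Hence $z_i\sim\mathcal N(0,q_iI_d)$, and the level is exactly $\alpha$.

Each round replaces $q$ by $(I+2\delta H)q$. Using the positive left eigenvectors and (17), we find that at the end
$$|q|=d^{\beta+o(1)}. \tag{18}$$

### Step 2. Coupling with random pairs

Fix an alternative $(u,v)$. A record selected from pool 1 along $a$ can be generated as follows. Draw an *ideal pair* $(x^\circ,y^\circ)$ from the alternative. Independently draw a standard normal variable $\psi$ conditioned on $\psi\ge t_1$. With $\zeta=\langle a,x^\circ\rangle$, set
$$x=x^\circ+(\psi-\zeta)a,\qquad y=y^\circ+\rho\langle a,u\rangle(\psi-\zeta)v . \tag{19}$$
By Gaussian regression, $(x,y)$ has the required law and is independent of $\zeta$. We may therefore take the restored record to be $(x^\circ,y)$. Pool 2 is symmetric. The pairs of the first batch are their own ideal pairs, and all ideal pairs are i.i.d.

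Each nonempty batch in the phases has size $b\asymp n/\ell\gtrsim d$. With probability tending to one, all these batches satisfy
$$\sum(\psi-\zeta)=(1+o(1))\,bt_i,\qquad\sum(\psi-t_i-\zeta)^2\lesssim b,$$
and their ideal data matrices have norm $O(\sqrt b)$. This follows from Chebyshev's inequality and [16], and also holds for the seed.

Write $\eta=\langle a_1,u\rangle$ or $\eta=\langle a_2,v\rangle$ for the overlap of a batch. Let $\mathcal G^\circ,C^\circ$ be built from the ideal pairs. By (19) and the centering, a batch contributes $O(\varepsilon b|\eta|)$ to $\|\mathcal G-\mathcal G^\circ\|$. Thus
$$\|\mathcal G-\mathcal G^\circ\|\lesssim\ell^{-1}\sum_{\text{earlier batches in the phases}}|\eta| . \tag{20}$$

Equation (19) also gives, at every round,
$$z=(m_1u,\,m_2v)+z^\circ,\qquad z^\circ\sim\mathcal N(0,\,q_1P_1+q_2P_2),$$
for random scalars $m_1,m_2$. The vector $z^\circ$ is a deterministic combination of ideal batch means. It is therefore independent of every $C^\circ$, since these matrices use only centered data.

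### Step 3. The resolvent

Let $E$ be the $2d\times2$ matrix with columns $(u,0)$ and $(0,v)$.

**Lemma S5.** *In each phase, with probability tending to one, $\|C^\circ\|=O(1)$ and*
$$E^\top C^\circ E=B+o(1),\qquad\|P_iC^\circ P_j\|_F^2/d=B_{ij}+o(1).$$

*Proof.* Centering removes one degree of freedom per batch. So $G^\circ$ has the law of $\mathbf X^\top\mathbf Y$ for $n'=(1+o(1))\vartheta/\varepsilon$ independent pairs. Conditioning on $\mathbf X$, we can write
$$\mathbf X^\top\mathbf Y=\rho\,\mathbf X^\top\mathbf X\,uv^\top+(\mathbf X^\top\mathbf X)^{1/2}\,W\,(I-\rho^2vv^\top)^{1/2},$$
where $W$ is a standard Gaussian $d\times d$ matrix. Since $n'/d\to\infty$ and $\rho\to0$,
$$\mathcal G^\circ=\vartheta ESE^\top+\mathcal W+o_P(1),\qquad\mathcal W=\sqrt{\vartheta/d}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},$$
in operator norm.

The spectral distribution of $\mathcal W$ tends to the semicircle law of variance $\vartheta$, and $\|\mathcal W\|\to2\sqrt\vartheta<1+\vartheta$ [18]. The limit $s(y)$ of $\operatorname{tr}(y-\mathcal W)^{-1}/(2d)$ solves $\vartheta s^2-ys+1=0$. Hence $s(1+\vartheta)=1$ and $-s'(1+\vartheta)=1/(1-\vartheta)$.

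Put $R=((1+\vartheta)I-\mathcal W)^{-1}$ and $Q=P_1-P_2$. Since $Q\mathcal WQ=-\mathcal W$,
$$\frac{\operatorname{tr}R}{2d}\to1,\qquad\frac{\operatorname{tr}R^2}{2d}\to\frac1{1-\vartheta},\qquad\frac{\operatorname{tr}(RQRQ)}{2d}\to\frac1{1+\vartheta}.$$
The two diagonal blocks of $R$ have the same eigenvalues. These limits therefore give $\|P_iRP_j\|_F^2/d\to B_{ij}$. The rotation invariance of $W$ gives $E^\top RE\to I_2$.

By Woodbury's formula, adding $\vartheta ESE^\top$ to $\mathcal W$ changes $R$ by a bounded matrix of rank two. It changes the limiting compression from $I_2$ to $(I-\vartheta S)^{-1}=B$. This proves the lemma. □

### Step 4. Growth of the signal

Number the rounds of all phases consecutively by $j\ge1$. Condition on the matrices $C^\circ$, and apply Chebyshev's inequality and a union bound. With probability tending to one, in all rounds,
$$|E^\top C^\circ z^\circ|\le\ell^{1/8}j\sqrt{|q|},\qquad\|P_iC^\circ z^\circ\|^2=(1+o(1))\,d\,(Bq)_i,\qquad\|z^\circ\|^2\lesssim d|q| . \tag{21}$$
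Here $(Bq)_i\asymp|q|$, because every entry of $B$ is positive.

After the seed, $m=(0,\chi)$, where $\chi^2=(2\gamma_1\theta+o(1))\sqrt\ell\,d\langle a,u\rangle^2$ and $a$ is the seed direction. Thus $\ell^{1/5}\le|\chi|\le\ell$ with probability tending to one. Replacing $(u,v)$ by $(-u,-v)$ if necessary, we take $\chi>0$.

We claim that, uniformly over rounds, the overlaps satisfy
$$\eta_i=(1+o(1))\frac{(Bm)_i}{\sqrt{d\,(Bq)_i}} . \tag{22}$$
By (19), a round that satisfies (22) adds $(1+o(1))\,\varepsilon b_it_i^2(Bm)_i$ to $m_{3-i}$. So $m$ follows the same recursion as $q$, up to entrywise factors $1+o(1)$.

We prove (22) by induction. Suppose that it holds before round $j$ with relative errors at most a sufficiently small constant. Measured by the positive left eigenvector of the current phase, $q$ grows by the factor $1+2\delta\lambda$ per round, and $m$ grows by nearly the same factor. There are finitely many phases, and $\beta<1$. Hence $\varrho_j=|m^{(j)}|/\sqrt{|q^{(j)}|}$ satisfies
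$$\varrho_j\gtrsim(1+c)^{j-j'}\varrho_{j'}\quad(j'\le j),\qquad\varrho_j^2\le d^{1-c}, \tag{23}$$
for a constant $c>0$.

The earlier overlaps therefore sum to $O(\varrho_j/\sqrt d)$. By (20) and Lemma S5, $\|C-C^\circ\|\lesssim\varrho_j/(\ell\sqrt d)$. Since $\|z\|\lesssim\sqrt{d|q|}$, it follows that
$$\|(C-C^\circ)z\|\lesssim|m|/\ell .$$
Also, (23) gives $\varrho_j\gtrsim\ell^{1/5}(1+c)^j$, so the first quantity in (21) is $o(|m|)$. Together with Lemma S5 and $|m|^2=o(d|q|)$, these bounds yield
$$E^\top Cz=Bm+o(|m|),\qquad\|P_iCz\|^2=(1+o(1))\,d\,(Bq)_i .$$
Because $m$ is nonnegative, $(Bm)_i\asymp|m|$. This proves (22) in round $j$, with an error that is $o(1)$ uniformly in $j$.

The recursions have nonnegative coefficients and $O(\ell)$ steps. Hence, at the end, $m_i=d^{o(1)}q_i$. For the index used by the test, (18) gives $m_i^2/q_i=d^{\beta+o(1)}$. Therefore
$$\frac{\|z_i\|^2}{q_i}=d+O_P(\sqrt d)+d^{\beta+o(1)} .$$
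The critical value is $d+O(\sqrt d)$ and $\beta>1/2$, so the power tends to one. None of the probability bounds depends on $(u,v)$. □
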